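# Tight Limits of Multi-Class Second-Order Certificates for Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Levine, Kumar, Goldstein and Feizi showed that the gradient of the top-class probability adds little to the radius certified by Gaussian smoothing. They also proposed a class-by-class extension that uses the gradients of all $m$ classes, and left its tightness open. We show that this extension is loose by an unbounded factor, and we determine how large the tight certificate can be.

For a fixed top probability $p_a$ and a small runner-up probability $p_b$, the first-order, class-by-class and dipole certificates are all of order $\sigma\sqrt{\log(1/p_b)}$. The largest tight certificate is instead of order $\sigma\min\{1/p_b,\sqrt{\log m}\}$, and gradient norms alone achieve this. We find the sharp constant whenever $m$ is superpolynomial in $1/p_b$. We also find the exact maximum over all dimensions and all numbers of classes. The upper bounds rest on a topological fact: any two classes can be rearranged into a sandwich without changing the value or gradient of any class.

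## 1 Introduction

A robustness certificate is a radius around an input within which no $L_2$ perturbation changes a classifier's prediction. Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) obtains one for an arbitrary base classifier by predicting its most likely label under noise $\mathcal N(0,\sigma^2I)$. If the two largest label probabilities are $p_a$ and $p_b$, Cohen et al. certify the radius
$$\rho_1=\frac\sigma2\left(\Phi^{-1}(p_a)-\Phi^{-1}(p_b)\right),$$
which is tight given those two numbers.

Levine et al. (2020) and Mohapatra et al. (2020) added the gradient of $p_a$ to the available information. The resulting Second-order Smoothing (SoS) certificate is also tight. Its worst case is a "sandwich," in which the top class lies between two parallel hyperplanes. The improvement is no larger than that from halving $1-p_a$, which Levine et al. interpret as a basic limit on gradient information. They obtain a similar improvement from *dipole smoothing*, which evaluates opposite noise vectors in pairs.

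Later work has brought in other noise distributions (Li et al., 2022; Ettedgui et al., 2022) and better estimates of the class probabilities (Voráček, 2024). For the gradients of several classes, the best certificate we know of remains the one in Section 3.2 of Levine et al. It compares the SoS lower bound for the top class with the SoS upper bound for each other class. Its authors point out that these separate worst cases might not fit into one classifier, so the certificate might not be tight.

How much can the gradients certify when they are used together? *We show that their largest gain over $\rho_1$ is $\Theta(\sigma\sqrt{\log m})$, whereas the class-by-class certificate gains at most $0.68\sigma$.* The same bound of $0.68\sigma$ holds for dipole smoothing, even with the full joint distribution of the two labels. Gradients and dipoles are therefore comparable for two classes but not for many.

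Our examples build on Chow's (1961) argument that a halfspace is determined by its moments of degree at most one. Our upper bounds use a degree argument in the tradition of the ham sandwich theorem (Stone and Tukey, 1942). It extends the sandwich construction of Levine et al. from the whole space to an arbitrary subset of it.

## 2 Preliminaries, Assumptions and Notation

We place the input at the origin and set $\sigma=1$, so radii are in units of $\sigma$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and write $\varphi=\Phi'$ and $\bar\Phi=1-\Phi$.

A base classifier $f$ is a measurable partition $(A_c)_{c\in[m]}$ of $\mathbb R^d$, with empty classes allowed. Its smoothed probabilities and their gradients are
$$p_c(\delta)=\int_{A_c}e^{\delta\cdot z-\|\delta\|^2/2}\,d\gamma(z),\qquad p_c=p_c(0),\qquad g_c=\nabla p_c(0)=\int_{A_c}z\,d\gamma(z).$$
The top class is $a$ and the runner-up is $b$. We assume throughout that $1/2<p_a<1$, and put
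$$t=\Phi^{-1}(p_a)>0,\qquad k=\lceil(1-p_a)/p_b\rceil .$$
Let $\mathcal F=\mathcal F(p_a,p_b,m,d)$ be the set of classifiers with these parameters. It is nonempty when $0<p_b\le1-p_a$ and $m\ge k+1$, which we also assume.

The true radius of the smoothed classifier is
$$r(f)=\inf\{\|\delta\|:\ p_c(\delta)\ge p_a(\delta)\text{ for some }c\ne a\}.$$
Given some information about $f$, the *tight certificate* is the infimum of $r(f')$ over all $m$-class classifiers $f'$ on $\mathbb R^d$ that share it. We consider three cases:

- $\rho_{\rm grad}$ uses all values $p_c$ and all vectors $g_c$.
- $\rho_{\rm norm}$ uses all values $p_c$ and all norms $\|g_c\|$.
- $\rho_{\rm dip}$ uses the joint law of the labels at $Z$ and $-Z$, for $Z\sim\gamma$.

Theorem 1 of Levine et al. (2020) states that a set of measure $p$ with gradient norm $g$ has, within distance $r$, smoothed probability at least
$$\Phi\big(\Phi^{-1}(\alpha+p)-r\big)-\Phi\big(\Phi^{-1}(\alpha)-r\big).\tag{1}$$
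Here $\alpha\in[0,(1-p)/2]$ solves $I(\alpha+p)-I(\alpha)=g$, where $I=\varphi\circ\Phi^{-1}$. Applying (1) to the complement gives an upper bound. The *class-by-class certificate* $\rho_{\rm SoS}$ is the first $r$ at which the lower bound for $a$ meets the upper bound for another class. Thus
$$\rho_1\le\rho_{\rm SoS}\le\rho_{\rm norm}\le\rho_{\rm grad}\le r(f).$$

## 3 Multi-Class Second-Order Certificates

Our main result describes the largest tight certificate.

**Theorem 1.** *Fix $p_a$ and let $\kappa=\varphi(t)\ln2$. As $p_b\to0$, uniformly in $d\ge2$ and $m\ge1/p_b$,*
$$\sup_{\mathcal F}\rho_{\rm norm}\ \ge\ (1-o(1))\min\Big\{\frac{\kappa}{p_b},\ \sqrt{2\ln m}\Big\},$$
$$\sup_{\mathcal F}\rho_{\rm grad}\ \le\ (1+o(1))\min\Big\{\frac{\kappa}{p_b},\ \sqrt{2\ln m}+\sqrt{2\ln(1/p_b)}\Big\}.$$

The two bounds are always within a factor $2+o(1)$. They agree asymptotically when $\ln(1/p_b)=o(\ln m)$.

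**Corollary 1.** *Every $m$-class classifier satisfies*
$$\rho_{\rm grad}\le\rho_1+\tfrac32\sqrt{2\ln m}+0.68 .$$
*In every dimension there are $m$-class classifiers with*
$$\rho_{\rm norm}\ge(1-o(1))\sqrt{2\ln m},\qquad \rho_1,\ \rho_{\rm SoS},\ \rho_{\rm dip}=O\big(\sqrt{\ln\ln m}\big).$$

The following subsections give explicit bounds and describe the classifiers behind them. Proofs are in Appendix A.

### 3.1 Best-case classifiers

Let $\rho^\circ$ be the unique positive solution of
$$\Phi\big(\Phi^{-1}(p_a+p_b)-\rho\big)=2\,\Phi(t-\rho).$$

**Theorem 2.** *For every $d\ge1$, some $f\in\mathcal F$ has*
$$\rho_{\rm norm}(f)\ge R:=\min\Big\{\rho^\circ,\ t+\Phi^{-1}\Big(1-\frac1{m-k+1}\Big)\Big\}.$$
*Moreover, let $\tau<(12e^{t^2})^{-6}m^{-25}$. Every classifier whose values and gradient norms are within $\tau$ of those of $f$ has true radius at least $R-1$.*

In this example the top class is a halfspace, and its complement is cut into thin parallel slices. For two classes, a halfspace is the case in which gradients give no improvement. With many classes, its gradient constrains all the others. The wrong-class gradient norms add up to exactly $\|g_a\|$, so those gradients must be parallel, and this fixes the position of every slice. The class-by-class certificate misses this because it lets the runner-up move to the Gaussian tail, which other classes must already occupy.

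The second statement shows that the gain survives estimation. The empirical values and gradients from $N$ samples have total mean squared error at most $(d+1)/N$. Hence $N=d\,m^{O(1)}$ samples suffice at fixed $p_a$ and fixed confidence. We have not optimized the exponent.

### 3.2 Worst-case classifiers

To bound a certificate from above, we must produce a vulnerable classifier with all $m(d+1)$ prescribed numbers. It is enough to rearrange two classes. Call a set $\{s_-\le u\cdot z\le s_+\}$ a *slab*, allowing one endpoint to be infinite.

**Lemma 1.** *Let $B\subset K\subset\mathbb R^d$ be measurable, with $0<\gamma(B)<\gamma(K)$. There is a set $B'$ of each of the following forms that has the same Gaussian measure and first moment as $B$.*

1. *$B'=K\setminus S$ for a slab $S$.*
2. *If $d\ge2$, $B'=K\cap(H_1\cup H_2)$ for open, possibly empty, halfspaces $H_1,H_2$. Here $H_2=\{e\cdot z>s\}$, and the unit vector $e$ may be prescribed.*

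We apply the lemma with $K=A_a\cup A_b$ and $B=A_b$. Let
$$\Psi(p,r)=\Phi\Big(\Phi^{-1}\big(\tfrac{1+p}2\big)-r\Big)-\Phi\Big(\Phi^{-1}\big(\tfrac{1-p}2\big)-r\Big)$$
be the zero-gradient case of (1). Let $\rho^*$ be the unique positive solution of
$$\Psi(p_a+p_b,\rho)=2\,\Psi(p_a,\rho).$$

**Theorem 3.** *Every $f\in\mathcal F$ satisfies*
$$\rho_{\rm grad}(f)\le\min\Big\{\rho^*,\ \Phi^{-1}\big(1-\tfrac{p_b}2\big)+\Phi^{-1}\big(1-\tfrac1m\big)\Big\}.$$
*For each pair $(p_a,p_b)$, the value $\rho^*$ is attained when $d=1$ and $m$ is large enough.*

So $\rho^*$ is the exact maximum over all $m$ and $d$. When $p_a+p_b=1$, it is the zero-gradient SoS radius of Levine et al.

### 3.3 Top-class certificates

Common implementations certify the stronger property $p_a(\delta)>1/2$. Define $\rho^{\rm maj}_{\rm norm}$ and $\rho^{\rm maj}_{\rm grad}$ as before, with $r(f)$ replaced by $\inf\{\|\delta\|:p_a(\delta)\le1/2\}$. From $p_a$ and $g_a$ alone, this radius cannot be certified beyond $\Phi^{-1}(\frac{1+p_a}2)$. The gradients of the other classes remove that limit.

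**Theorem 4.** *Every $f\in\mathcal F$ satisfies $\rho^{\rm maj}_{\rm grad}(f)\le\Phi^{-1}(1-p_b/2)$. If $d\ge\lceil k/2\rceil$, some $f\in\mathcal F$ satisfies*
$$\rho^{\rm maj}_{\rm norm}(f)\ge\Phi^{-1}(1-2p_b)-C,$$
*where $C$ depends only on $p_a$.*

The largest top-class certificate is therefore $\sqrt{2\ln(1/p_b)}+O(1)$. Up to an additive constant, gradients can replace the total wrong-class mass $1-p_a$ by the mass $p_b$ of one wrong class, and they can do no more. The example is a box with a different class beyond each face.

## 4 Class-by-Class Bounds and Dipole Smoothing

Neither of the earlier methods obtains these gains.

**Theorem 5.** *For all $m$, $d$ and $f\in\mathcal F$,*
$$\max\{\rho_{\rm SoS},\rho_{\rm dip}\}\le\bar\rho:=\tfrac12\Big(\Phi^{-1}\big(\tfrac{1+p_a}2\big)+\Phi^{-1}\big(1-\tfrac{p_b}2\big)\Big)\le\rho_1+0.68 .$$

Dipole statistics record which labels occur opposite one another, but not how far from the input they occur. They therefore cannot rule out that half of the runner-up lies in a Gaussian tail.

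## 5 Numerical Comparison

The table evaluates Theorems 2 and 5 at $p_a=0.6$. Each row refers to the classifier of Theorem 2 and holds in every dimension.

| $m$ | $p_b$ | $\rho_1$ | $\rho_{\rm SoS}$ and $\rho_{\rm dip}$, at most | $\rho_{\rm norm}$, at least |
|---|---|---|---|---|
| 10 | 0.15 | 0.64 | 1.15 | 1.40 |
| 100 | 0.08 | 0.83 | 1.30 | 2.56 |
| 1000 | 0.05 | 0.95 | 1.41 | 3.34 |

The separation is already present with ten classes. These are constructed classifiers, and we make no claim about the gain on trained networks.

## 6 Conclusion

The small benefit of second-order smoothing comes from treating one class at a time. Used together, the gradients of $m$ classes can increase the certified radius by an unbounded factor, up to a limit that does not depend on the dimension. Two questions remain. The bounds of Theorem 1 differ by up to a factor of two when $m$ is polynomial in $1/p_b$. We also do not know whether $\rho_{\rm grad}$ can be approximated in polynomial time.

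## A Proofs

Sets are identified up to null sets. The sets, probabilities and gradients of a classifier $f'$ carry primes. For $s,h\ge0$ and $0<q\le1/2$, we use
$$\bar\Phi(s+h)\le e^{-h^2/2}\,\bar\Phi(s),\qquad \Phi^{-1}(1-q/2)\le\Phi^{-1}(1-q)+0.68 .\tag{2}$$
The first inequality follows from $\varphi(x+h)\le e^{-h^2/2}\varphi(x)$ for $x\ge0$. For the second, log-concavity makes $\bar\Phi(s+0.68)/\bar\Phi(s)$ nonincreasing in $s$, and this ratio is below $1/2$ at $s=0$.

For a halfspace $H=\{u\cdot z>s\}$ and any measurable $T$, Chow's argument gives
$$\int(\mathbf 1_H-\mathbf 1_T)(u\cdot z-s)\,d\gamma=\int_{H\triangle T}|u\cdot z-s|\,d\gamma .\tag{3}$$
In particular, a set with the measure and first moment of $H$ equals $H$.

### A.1 Rearranging two classes (Lemma 1)

Let $q=\gamma(B)$. For a set $E$, a unit vector $u$ and $0\le\alpha<\gamma(E)$, define
$$\operatorname{cap}(E,u,\alpha)=E\cap\{u\cdot z>s\},$$
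where $s\in(-\infty,\infty]$ is chosen so that the measure is $\alpha$. Such sets are nested, so the cap is unique.

The cap is continuous in $(E,u,\alpha)$ when the distance between sets is the measure of their symmetric difference. To see this, take a convergent sequence of parameters. Every subsequence has a further subsequence whose thresholds converge in $[-\infty,\infty]$. Along it, the halfspace indicators converge almost everywhere, and the limit is a cap of the required measure.

For part 1, define
$$B_{u,\alpha}=\operatorname{cap}(K,u,q-\alpha)\cup\operatorname{cap}(K,-u,\alpha),\qquad0\le\alpha\le q/2 .$$
The two halfspaces are disjoint, since otherwise they would cover $K$ and give $\gamma(K)\le q$. For part 2, put $C_\alpha=\operatorname{cap}(K,e,\alpha)$ and define
$$B_{u,\alpha}=C_\alpha\cup\operatorname{cap}(K\setminus C_\alpha,u,q-\alpha),\qquad0\le\alpha\le q .$$
In both cases $B_{u,\alpha}$ has measure $q$ and the required form. It remains to find a zero of the continuous map
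$$F(u,\alpha)=\int_{B_{u,\alpha}}z\,d\gamma-\int_Bz\,d\gamma .$$

At $\alpha=0$, the set $B_{u,0}$ is a single cap of $K$ with some threshold $s$. Since $B\subset K$,
$$u\cdot F(u,0)=\int(\mathbf 1_{B_{u,0}}-\mathbf 1_B)(u\cdot z-s)\,d\gamma\ge0 .$$
At the largest value of $\alpha$, both families satisfy $F(u,\alpha)=F(-u,\alpha)$. For $d=1$, these two facts and the intermediate value theorem give a zero.

Let $d\ge2$, and suppose $F$ has no zero. Then $F/\|F\|$ is a homotopy of maps from the sphere $S^{d-1}$ to itself. The initial map never sends $u$ to $-u$, so it is homotopic to the identity and has degree one. The final map is even, so it factors through projective space and has even degree (Hatcher, 2002, Section 2.2). This contradicts the homotopy invariance of degree. ∎

### A.2 The sliced halfspace (Theorem 2)

For any nonempty interval $J\subset(t,\infty)$, the ratio of the $\mathcal N(r,1)$ measures of $J$ and $(-\infty,t]$ is
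$$\frac{\int_Je^{r(x-t)}\varphi(x)\,dx}{\int_{-\infty}^te^{r(x-t)}\varphi(x)\,dx}.\tag{4}$$
The numerator increases with $r$, and the denominator strictly decreases to zero. Put $t_1=\Phi^{-1}(p_a+p_b)$. For $J=(t,t_1]$ the ratio is $p_b/p_a<1$ at $r=0$, so $\rho^\circ$ is well defined.

**Construction.** Let $n=m-k+1$ and $\mu=\Phi(t-R)\ge1/n$. Set $A_a=\{z_1\le t\}$, and cut $(t,\infty)$ at the points
$$\Phi^{-1}(p_a+jp_b)\quad(1\le j<k),\qquad R+\Phi^{-1}(j\mu)\quad(j\ge2,\ j\mu<1).$$
There are at most $(k-1)+(n-2)=m-2$ cuts. List them as $t=s_0\le s_1\le\dots\le s_{m-1}=\infty$, padding with $\infty$. Give the wrong class $j$ the set $\{s_{j-1}<z_1\le s_j\}$.

By the first family of cuts, each wrong class has measure at most $p_b$. Since $R\le\rho^\circ$, we have $\Phi(t_1-R)\le2\mu$, so no cut lies inside $(t,t_1)$. The runner-up therefore has measure exactly $p_b$.

By the second family of cuts, each wrong class has probability at most $\mu=p_a(Re_1)$ at $\delta=Re_1$. The monotonicity of (4) now gives $r(f)\ge R$.

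**The norms determine the classifier.** Because $t>0$,
$$\sum_{i>j}\|g_i\|=\varphi(s_j),\qquad\sum_{i\ge1}\|g_i\|=\|g_a\| .$$
Let the values and norms of $f'$ be within $\tau$ of these, and suppose $\varepsilon=m\tau\in(0,1]$. Choose a unit vector $u$ with $g'_a=-\|g'_a\|u$. All the gradients sum to zero, so
$$\sum_{i\ge1}\big(\|g'_i\|-u\cdot g'_i\big)=\sum_{i\ge1}\|g'_i\|-\|g'_a\|\le\varepsilon .$$
Each summand on the left is nonnegative. For $T_j=\bigcup_{i>j}A'_i$ and $H_j=\{u\cdot z>s_j\}$, it follows that
$$|\gamma(T_j)-\gamma(H_j)|\le\varepsilon,\qquad\int_{T_j}u\cdot z\,d\gamma\ge\varphi(s_j)-2\varepsilon .$$

Suppose $s_j\le\varepsilon^{-1/3}$. Then (3) is at most $(2+s_j)\varepsilon\le3\varepsilon^{2/3}$. The strip $|u\cdot z-s_j|\le\varepsilon^{1/3}$ has measure at most $\varepsilon^{1/3}$, so Markov's inequality gives
$$\gamma(T_j\triangle H_j)\le4\varepsilon^{1/3}.$$
If $s_j>\varepsilon^{-1/3}$, the same bound follows from $\gamma(T_j\triangle H_j)\le2\bar\Phi(s_j)+\varepsilon$ and $\bar\Phi(s)\le1/s$.

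Thus, after an orthogonal change of coordinates, each class of $f'$ differs from that of $f$ in measure at most $8\varepsilon^{1/3}$. With exact data we may let $\varepsilon\to0$, which proves $\rho_{\rm norm}(f)=r(f)\ge R$.

**Inexact data.** Let $Y\sim\mathcal N(R,1)$. Conditional on $Y\le t$, the variable $t-Y$ has density at most $1/(2\mu)$, and hence mean at least $\mu$. Since $e^{t-x}\ge1+(t-x)$, lowering $r$ from $R$ to $R-1$ multiplies the denominator of (4) by at least $1+\mu$. For $\|\delta\|\le R-1$ and every wrong class $j$, this gives
$$p_a(\delta)-p_j(\delta)\ge\frac{\mu^2}{1+\mu}\ge\frac1{2m^2}.$$
By Cauchy–Schwarz, passing from $f$ to $f'$ changes each probability by at most $3e^{R^2/2}\varepsilon^{1/6}$. Also $R\le t+\sqrt{2\ln m}$, so $e^{R^2/2}\le e^{t^2}m^2$. For the stated $\tau$, each change is less than $1/(4m^2)$, and $a$ remains the top class. ∎

### A.3 Upper bounds (Theorem 3)

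Put $w=\Phi^{-1}(\frac{1+p_a}2)$ and $w_1=\Phi^{-1}(\frac{1+p_a+p_b}2)$. Then
$$\frac{\Psi(p_a+p_b,r)}{\Psi(p_a,r)}-1=\frac{\int_{w<|x|\le w_1}\cosh(rx)\varphi(x)\,dx}{\int_{|x|\le w}\cosh(rx)\varphi(x)\,dx}.\tag{5}$$
As $r\ge0$ grows, $\cosh(rx)/\cosh(rw)$ increases for $|x|>w$ and decreases to zero for $|x|<w$. So (5) increases strictly from $p_b/p_a$ to infinity, and $\rho^*$ is well defined.

By part 1 of Lemma 1, some $f'$ has the same values and gradients as $f$ and satisfies $A'_a\subset S$ and $A'_b\subset S^c$ for a slab $S$. We bound $r(f')$ in two ways.

**The bound in terms of $m$.** One of the halfspaces forming $S^c$ has measure at least $p_b/2$. For the unit normal $u$ pointing into it,
$$p'_a(ru)\le\Phi\big(\Phi^{-1}(1-p_b/2)-r\big).\tag{6}$$
At $r=\Phi^{-1}(1-p_b/2)+\Phi^{-1}(1-1/m)$, the right side is $1/m$. Some other class then has probability at least $1/m$.

**The bound $\rho^*$.** Write $\rho=\rho^*$ and $X=u\cdot z$. Define a weight $W$ as follows:

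- If $S=\{|X-x_0|\le h\}$, let $W=\cosh(\rho(X-x_0))$.
- If $S=\{X\le s\}$, let $W=e^{\rho X}$.

In both cases $S$ is a sublevel set of $W$, and $W\,d\gamma$ is a nonnegative combination of the Gaussians centered at $\pm\rho u$. It therefore suffices to prove $\int_{A'_b}W\,d\gamma\ge\int_{A'_a}W\,d\gamma$.

Let $G$ be the quantile function of $\ln W$ under $\gamma$. Put
$$Q_0(y)=\Phi^{-1}\big(\tfrac{1+y}2\big),\qquad G_0(y)=\ln\cosh(\rho\,Q_0(y)).$$
The function $G_0$ is convex, being a composition of increasing convex functions. We claim that $G'\ge G_0'$.

In the first case, let $Q$ be the quantile function of $|X-x_0|$. The two tails outside $\{|X-x_0|\le Q(y)\}$ have masses $\alpha$ and $1-y-\alpha$ for some $\alpha$. Since $I$ is concave,
$$\frac1{Q'(y)}=I(\alpha)+I(1-y-\alpha)\le2I\big(\tfrac{1-y}2\big)=\frac1{Q_0'(y)} .$$
Both quantile functions start at zero, so $Q\ge Q_0$ as well. Hence $G'=\rho\tanh(\rho Q)\,Q'\ge G'_0$. In the halfspace case, the same concavity inequality with $\alpha=0$ gives $G'=\rho/I(y)\ge\rho Q_0'\ge G_0'$. This proves the claim.

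Let $y_0=\gamma(S)\in[p_a,1-p_b]$. For $-p_a<v<p_b$, the claim and the convexity of $G_0$ give $G'(y_0+v)\ge G'_0(p_a+v)$. Therefore
$$\frac{\int_{A'_b}W\,d\gamma}{\int_{A'_a}W\,d\gamma}\ \ge\ \frac{\int_0^{p_b}e^{G(y_0+v)-G(y_0)}dv}{\int_{-p_a}^0e^{G(y_0+v)-G(y_0)}dv}\ \ge\ \frac{\int_0^{p_b}e^{G_0(p_a+v)-G_0(p_a)}dv}{\int_{-p_a}^0e^{G_0(p_a+v)-G_0(p_a)}dv}=1 .$$
The first inequality places $A'_b$ at the smallest values of $W$ outside $S$, and $A'_a$ at the largest values inside $S$. The last ratio is (5) at $r=\rho^*$.

**Attainment.** In dimension one, take $A_a=[-w,w]$ and $A_b=\{w<|x|\le w_1\}$. Cut the remaining tails into finitely many intervals, each its own class. Choose them so that each has probability below $\min\{p_b,\Psi(p_a,\rho^*)\}$ under every $\mathcal N(r,1)$ with $|r|\le\rho^*$.

Let $f'$ have the same values and gradients. Applying (3) to the union of the classes beyond each cut shows that $f'$ has the same tail classes. Thus $A'_a\cup A'_b=[-w_1,w_1]$.

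Fix $|r|<\rho^*$. Let $L(x)=e^{rx-r^2/2}$, and let $\ell$ be the affine function that agrees with $L$ at $\pm w$. By convexity, $L\le\ell$ on $A_a$ and $L\ge\ell$ on $A_b$. Hence
$$p'_a(r)-p_a(r)=p_b(r)-p'_b(r)=\int(\mathbf 1_{A_b}-\mathbf 1_{A'_b})(L-\ell)\,d\gamma\ge0 .$$
By (5), $p'_b(r)\le p_b(r)<p_a(r)\le p'_a(r)$. Also $p'_a(r)\ge\Psi(p_a,\rho^*)$, which exceeds the probability of every tail class. So $\rho_{\rm grad}\ge\rho^*$. ∎

### A.4 The sharp constant (Theorem 1 and Corollary 1)

Write $q=p_b$, and fix $\varepsilon\in(0,1/4)$.

**Lower bound.** Since $m\ge1/q$, we have $m-k+1\ge m/2$. The second term in Theorem 2 is therefore at least $(1-o(1))\sqrt{2\ln m}$.

For the first term, take $r=(1-\varepsilon)\kappa/q$ and $J=(t,t_1]$ in (4). Using $|\varphi'|\le1$ and $t_1-t=(1+o(1))q/\varphi(t)$, the ratio is at most
$$\frac{\varphi(t)\,(e^{r(t_1-t)}-1)}{\varphi(t)-1/r}\ \longrightarrow\ 2^{1-\varepsilon}-1<1 .$$
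So $\rho^\circ\ge(1-\varepsilon)\kappa/q$ for small $q$.

**Upper bound.** Theorem 3 and (2) give the bound $\sqrt{2\ln m}+\sqrt{2\ln(1/q)}$. For the other bound, suppose that
$$\rho_{\rm grad}(f)>R:=\frac{\kappa}{(1-2\varepsilon)q}.$$
We derive a contradiction once $q$ is small in terms of $p_a$ and $\varepsilon$ alone. The idea is that $K=A_a\cup A_b$ would need a substantial flat face in every direction.

*Step 1: one halfspace cannot hold nearly all of the runner-up.* Let $f'$ have the same values and gradients as $f$, with $A'_a\cup A'_b=K$. Let $H=\{u\cdot z>s\}$ be disjoint from $A'_a$. Then $s\ge t$ and $K\cap H\subset A'_b$. From $p'_b(Ru)<p'_a(Ru)$ we obtain
$$\int_{K\cap H}e^{R(u\cdot z-s)}d\gamma\le\int_0^\infty e^{-Rv}\varphi(s-v)\,dv\le\frac{\varphi(t)}R+\frac1{R^2}.\tag{7}$$
Let $\mu=\gamma(K\cap H)$. On $H$, the density of $u\cdot z$ is at most $\varphi(t)$. The left side of (7) is therefore at least $\varphi(t)(e^{R\mu/\varphi(t)}-1)/R$. It follows that $R\mu\le\kappa+1/(2R)$, so $\mu\le(1-\varepsilon)q$ for small $q$.

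*Step 2: there is a face in every direction.* Apply part 2 of Lemma 1 with any prescribed $e$. Step 1 gives $\gamma(K\cap H_1)\le(1-\varepsilon)q$, so $\gamma(K\cap H_2)\ge\varepsilon q$. Now apply (7) and Markov's inequality to $H_2$, noting that the right side of (7) is at most $1/R$ for $R\ge2$. For every unit vector $e$, we obtain $s_e\ge t$ such that
$$\gamma(K\cap\{e\cdot z>s_e\})\ge\varepsilon q,\qquad\gamma(K\cap\{e\cdot z>s_e+h\})\le\frac{e^{-Rh}}R\quad(h\ge0).\tag{8}$$

*Step 3: these faces do not fit in a plane.* In a fixed plane, choose unit vectors $v_1,\dots,v_M$ at angles $\pi i/M$. Let $s_i=s_{v_i}$ and $h=2\ln M/R$, and define
$$P_0=\bigcap_i\{v_i\cdot z\le s_i\},\qquad P=\bigcap_i\{v_i\cdot z\le s_i+h\},\qquad T_i=\{s_i<v_i\cdot z\le s_i+h\}.$$
By (8), $\gamma(K\setminus P)\le1/(MR)$, and so $\gamma(T_i\cap P)\ge\varepsilon q-1/(MR)$ for each $i$.

All the sets $T_i\cap P$ lie in $P\setminus P_0$. Since $s_i\ge t$, we have $P\subset(1+h/t)P_0$. Dilation by $\lambda\ge1$ multiplies planar Gaussian measure by at most $\lambda^2$. Hence $\gamma(P\setminus P_0)\le3h/t$ whenever $h\le t$.

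Within the plane, two distinct strips meet in a parallelogram of area at most $h^2/\sin(\pi/M)\le Mh^2$. Bonferroni's inequality now gives
$$M\varepsilon q-\frac1R\le\sum_i\gamma(T_i\cap P)\le\frac{3h}t+M^3h^2 .$$
Multiplying by $R$ and using $qR\ge\kappa$,
$$M\varepsilon\kappa-1\le\frac{6\ln M}t+\frac{4M^3\ln^2M}R .$$
Fix $M\ge2$ with $M\varepsilon\kappa>2+6\ln M/t$. The last inequality fails for large $R$, that is, for small $q$. ∎

**Proof of Corollary 1.** Put $s=\Phi^{-1}(1-p_b)$, so that $\rho_1=(s+t)/2$. Theorem 3 and (2) give $\rho_{\rm grad}\le s+0.68+\sqrt{2\ln m}$. Since $p_b\ge(1-p_a)/m$, (2) also gives $s-t\le\sqrt{2\ln m}$. This proves the first statement.

For the second, take $p_a=0.6$ and $p_b=1/\ln m$. Apply Theorem 5 and the lower bound above, which holds for every $d\ge1$. ∎

### A.5 Top-class certificates (Theorem 4)

The upper bound follows from (6).

**Construction.** Give the wrong classes masses $q_1=\dots=q_{k-1}=p_b$ and $q_k=1-p_a-(k-1)p_b$. Let $J=\lceil k/2\rceil$ and $K_0=\mathbb R^d$. For $j=1,\dots,J$, define
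$$A_{2j-1}=K_{j-1}\cap\{z_j>s_{2j-1}\},\qquad A_{2j}=K_{j-1}\cap\{z_j<-s_{2j}\},$$
where $\bar\Phi(s_i)=q_i/\gamma(K_{j-1})$. Omit $A_{2J}$ if $k$ is odd. Let $K_j$ be what remains of $K_{j-1}$, and set $A_a=K_J$.

For $j<J$, the set $K_j$ is a symmetric box in the first $j$ coordinates. Since $\gamma(K_{j-1})\ge p_a+q_i$, every $s_i$ is positive and at least $\Phi^{-1}(1-2p_b)$. A class $i$ removed at stage $j$ has gradient norm $\gamma(K_{j-1})\varphi(s_i)$.

**The norms determine the classifier.** Šidák's (1967) inequality states that centered jointly Gaussian variables satisfy
$$\Pr[\,|X_i|\le h_i\text{ for all }i\,]\ge\prod_i\Pr[|X_i|\le h_i].$$
For $K=K_{j-1}$, any unit vector $u$ and any $y>0$, it implies
$$\gamma(K\cap\{|u\cdot z|>y\})\le2\gamma(K)\bar\Phi(y).\tag{9}$$

Let $B\subset K$ have measure $\gamma(K)\bar\Phi(s)$ with $s>0$, and let $u$ be the direction of its first moment. Then
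$$\Big\|\int_Bz\,d\gamma\Big\|-s\gamma(B)\le\int_K(u\cdot z-s)_+\,d\gamma=\frac12\int_s^\infty\gamma(K\cap\{|u\cdot z|>y\})\,dy\le\gamma(K)\big(\varphi(s)-s\bar\Phi(s)\big).$$
If $B$ has gradient norm $\gamma(K)\varphi(s)$, both inequalities are equalities. The first forces $B=K\cap\{u\cdot z>s\}$. The second forces equality in (9) for almost every $y>s$.

This in turn forces $u$ to be orthogonal to the first $j-1$ coordinates. Otherwise, on $K$, the variable $u\cdot z$ would be a bounded term plus a Gaussian of variance less than one. The left side of (9) would then be $o(\bar\Phi(y))$ as $y\to\infty$.

Now let $f'$ share the values and norms of $f$. Suppose that it agrees with $f$ on the first $2j-2$ wrong classes, after an orthogonal change of coordinates. Its classes at stage $j$ lie in $K_{j-1}$, so they have the form just described. If there are two of them, their normals must be opposite, since they would otherwise overlap in positive measure. An orthogonal map fixing the first $j-1$ coordinates aligns them with those of $f$. By induction, $f'$ is an orthogonal image of $f$.

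**Radius of the box.** Choose $C\ge\sqrt3$ with $4\bar\Phi(C)<p_a-1/2$. Let $R=\Phi^{-1}(1-2p_b)-C$, which we may assume is positive, and let $\|\delta\|\le R$. The probability $p_a(\delta)$ is a product of $J$ factors.

For $j<J$, the $j$th factor is $1-E(\delta_j)$, where $E(x)=\bar\Phi(s-x)+\bar\Phi(s+x)$ and $s=s_{2j}\ge R+C$. We have
$$E''(x)=(s-x)\varphi(s-x)+(s+x)\varphi(s+x).$$
The function $y\varphi(y)$ is convex for $y\ge\sqrt3$. So $E''$ is positive, even and convex on $[-R,R]$, and
$$\frac{E(x)-E(0)}{x^2}=\int_0^1(1-v)E''(vx)\,dv$$
is nondecreasing in $|x|$ there. The $j$th factor therefore drops by at most $(\delta_j^2/R^2)E(R)\le2\bar\Phi(C)\,\delta_j^2/R^2$. The last factor drops by at most $2\bar\Phi(C)$. All factors lie in $[0,1]$, so
$$p_a(\delta)\ge p_a-4\bar\Phi(C)>1/2 .\qquad∎$$

### A.6 Class-by-class and dipole certificates (Theorem 5)

Put $w=\Phi^{-1}(\frac{1+p_a}2)$ and $s=\Phi^{-1}(1-\frac{p_b}2)$. Since $\alpha\le(1-p)/2$ in (1), the SoS lower bound for class $a$ is at most $\Phi(w-r)$. For the same reason, the SoS upper bound for class $b$ is at least $\Phi(r-s)$. These two expressions meet at $r=(w+s)/2=\bar\rho$, so $\rho_{\rm SoS}\le\bar\rho$.

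For the dipole certificate, we build a classifier $f'$ that depends only on $z_1$. Partition $(0,\infty)$ into one interval for each unordered pair of labels. Give each interval Gaussian measure equal to half the probability of observing that pair at $(Z,-Z)$ under $f$. Place $\{a,a\}$ first and all pairs containing $b$ last.

Assign one label of each pair to its interval and the other to the reflected interval. In a pair of distinct labels, put $b$ on the positive side and $a$ on the negative side whenever they occur. The joint label law is symmetric under both $f$ and $f'$, and the unordered laws agree, so the joint laws agree.

By construction, $A'_a\subset\{z_1\le w\}$ and $A'_b\supset\{z_1>s\}$. Hence $p'_b(\bar\rho e_1)\ge p'_a(\bar\rho e_1)$, and $\rho_{\rm dip}\le\bar\rho$.

Finally, applying (2) with $q=1-p_a$ and with $q=p_b$ gives $\bar\rho\le\rho_1+0.68$. ∎
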